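# Label-Free CLIP Training in Polynomial Time: Removing False Negatives and Mismatched Captions

Claude

*Autonomous unpublished manuscript*

## Abstract

CLIP treats every unpaired caption as a negative, although many are true of the image. Margin-based guarantees have handled these false negatives either by assuming that scores barely vary within a class or by using labels. We show that neither is needed, even for efficient learning. Suppose that some linear score ranks true captions above false ones by a margin $\gamma$. Then unlabeled pairs suffice to learn a linear score with zero-shot error $\epsilon$, in time polynomial in $1/\gamma$, $1/\epsilon$ and the inverse of the smallest class prior. The degree of the polynomial does not depend on the number of classes. The result extends to images with many correlated attributes. With three or more classes, it also survives when any fixed fraction of the captions below one is replaced by text from an arbitrary unknown distribution. Finally, for clean data separated by a common threshold, we remove the margin assumption.

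## 1 INTRODUCTION

CLIP (Radford et al., 2021) learns an image-text score by contrasting each image's caption with the captions of other images. On fine-grained tasks such as counting, both sides of this comparison are unreliable. There are few classes, so another image's caption is often correct. Web text is noisy, so the image's own caption is often irrelevant.

Chen et al. (2023) proved zero-shot guarantees when a good score has a margin $\gamma$ between classes and a small variance $\beta$ within each class. The paper *Improved CLIP Training Objective on Fine-Grained Tasks*, cited below as ICTO, showed that the CLIP loss can fail when $\beta$ is large. It removed $\beta$ by using keyword labels to discard false negatives. This leaves a basic question: **does a margin alone make zero-shot classification efficiently learnable from noisy, unlabeled pairs?**

There is reason to doubt it. Comparing a positive with a true negative gives a correct training example, while comparing it with a false negative gives a coin flip. This is instance-dependent label noise, a standard source of computational hardness (Chen et al., 2020).

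**Our Contributions:** We answer the question positively.

1. *False negatives.* Theorem 4.5(a) learns a linear score in fully polynomial time, with no labels, no variance condition and unknown class priors. If the margin holds only approximately, the error is bounded in terms of the best supervised hinge loss.
2. *Data noise.* Theorem 4.5(b) reaches arbitrarily small error even when most captions are mismatched, at a rate that may depend arbitrarily on the caption. It needs three classes. The two-class case contains learning with Massart noise (Proposition 5.1).
3. *No margin.* If the data are clean and a common threshold separates true from false pairs, Theorem 4.8 learns in polynomial time however small the margin is.

The idea is as follows. Suppose negatives came from a measure that gives mass one to each of the $K$ classes, and we contrasted the positive with the top-scoring unit of that mass. For a correct score, this unit is exactly the image's own class. False negatives would then cancel positives in expectation, whatever $\beta$ is.

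This balanced measure is unknown. However, every text-to-image retrieval rule gives a lower bound on it that we can sample. Whenever the lower bound is too small for the current score, that score yields a better retrieval rule. The mass gained in this way is at most $K$ in total, so the bias summed over all rounds of training is $O(K)$.

**Organization:** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithm and its analysis, Section 5 studies two examples, and Section 6 concludes. Appendix A contains the remaining proofs.

## 2 RELATED WORK

**Theoretical Analysis of Contrastive Learning** Arora et al. (2019) compare with a restricted function class and pay a term for within-class deviation. The bound of Chen et al. (2023) has a term proportional to $\beta^{1/3}$, and their optimization result concerns a model with $\beta=0$. ICTO avoids this term by using labels. Other analyses control downstream error by the excess risk over the best unrestricted score (Oko et al., 2025; Li et al., 2026). For that excess to vanish, the model must approximate a log density ratio. For disjoint classes, that ratio is constant within each class.

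In this work, the model only has to rank captions correctly.

**Tackling False Negatives and Data Noise** Debiased contrastive learning (Chuang et al., 2020) subtracts the contribution of false negatives, assuming a known uniform class prior. RINCE (Chuang et al., 2022) and ICTO modify the loss to limit the influence of bad pairs.

We learn the required correction from the data, and mismatched captions cancel exactly in our analysis.

**Efficient Learning from Two Views** Blum & Mitchell (1998) reduce binary co-training to learning with random label noise, given a weak predictor. Balcan & Blum (2010) use this to learn two linearly separable classes from unlabeled pairs and one label. That route does not extend directly to more classes. Without a margin, multiclass linear classification with random noise is hard for statistical query algorithms, already for three classes (Diakonikolas et al., 2025).

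Theorem 4.8 covers any number of classes. The binary setting is the special case of a rank-one bilinear score.

**Techniques** Averaging over top-scoring negatives appears in top-$k$ losses (Lapin et al., 2015). Alternating a linear update with a refitted link resembles the Isotron (Kalai & Sastry, 2009). We use the regret bound of Zinkevich (2003). Theorem 4.8 also uses Forster transforms, following Diakonikolas et al. (2021; 2023), and the view of positive-unlabeled data as noisy labels (Denis, 1998). To our knowledge, the retrieval weights and the telescoping argument built on Lemma 4.3 are new.

## 3 PRELIMINARIES

**Notations** We write $(t)_+=\max(t,0)$, and $Q(g)$ for the integral of $g$ against a measure $Q$. Running times count real arithmetic operations and feature evaluations.

### 3.1 Data Distribution

An image may have several attributes, such as count and color. A caption describes one of them.

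**Assumption 3.1.** *A finite set of classes is partitioned into attributes $\mathcal V_1,\dots,\mathcal V_J$, each of size at least two. An image $x$ has hidden values $z=(z_1,\dots,z_J)$ with $z_j\in\mathcal V_j$. The law of $(x,z)$ is arbitrary. Each class $k$ has a caption distribution $\nu_k$. Given $(x,z)$, the caption $y$ is generated as follows.*

- *With probability $\rho\in(0,1]$, draw an attribute $j$ with probability $\Lambda_j$, and then draw $y\sim\nu_{z_j}$.*
- *Otherwise, draw $y$ from an arbitrary distribution $\nu_0$.*

The learner sees only independent pairs $(x,y)$. Call their law $\mathcal D$ and its image marginal $\mu$. For $k\in\mathcal V_j$, put $\lambda_k=\Lambda_j$ and $I_k=\mathbb 1(z_j=k)$. The law of $y$ given $(x,z)$ is

$$\mathcal D_z=\rho\sum_k\lambda_kI_k\nu_k+(1-\rho)\nu_0. \tag{1}$$

Define

$$K=\sum_k\lambda_k,\qquad p_k=\mathbb E I_k,\qquad p=\min_kp_k>0,\qquad \sigma=\min_j\min_{k\ne l\in\mathcal V_j}(1-p_k-p_l).$$

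Thus $K$ is the average number of values of an attribute, and $2\le K\le1/p$. If every attribute has at least three values, then $\sigma\ge p$.

**Remark 3.2.** For $J=1$ and $\rho=1$, this is the conditional independence model of Chen et al. (2023) with $K$ classes. It is also the model of ICTO restricted to task-relevant pairs, with the labels hidden. The distribution $\nu_0$ may overlap the $\nu_k$ in any way. For example, "Hotel Two Heart" may always be uninformative while "two cats" is usually reliable.

### 3.2 Scores and Zero-Shot Error

Fix a feature map $\phi(x,y)\in\mathbb R^d$ with $\|\phi\|\le1$. We consider scores $f_W=\langle W,\phi\rangle$ with $\|W\|\le1$. Taking $\phi$ to be the outer product of two frozen embeddings gives a bilinear CLIP head.

To test a score $f$, independently draw $j\sim\Lambda$, an image $(x,z)$, and a prompt $y_k\sim\nu_k$ for each $k\in\mathcal V_j$. The top-1 error is

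$$\operatorname{Err}(f)=\Pr\big[\exists k\in\mathcal V_j\setminus\{z_j\}:\ f(x,y_k)\ge f(x,y_{z_j})\big].$$

For $\gamma\in(0,1]$, our benchmark is the supervised hinge loss

$$H_\gamma(f)=\inf_b\ \mathbb E\sum_k\lambda_k\int\Big(\frac\gamma2-(2I_k-1)\big(f(x,y)-b(x,z)\big)\Big)_+\nu_k(dy).$$

The infimum is over all measurable thresholds $b(x,z)\in[-2,2]$. This loss is zero if, for almost every image, true captions almost surely outscore false ones by $\gamma$. The next lemma relates it to the $(\alpha,\gamma)$-completeness assumption of ICTO, of which we need only the image-to-text half.

**Lemma 3.3.** *Let $J=1$, $|f|\le1$ and $K\alpha<1$. Suppose that for all $k\ne l$, independent draws of an image $x$ of class $k$, $y\sim\nu_k$ and $y'\sim\nu_l$ satisfy $f(x,y')\le f(x,y)-\gamma$ with probability at least $1-\alpha$. Then $H_\gamma(f)\le5\sqrt{K\alpha}$.*

The proof is in Appendix A.1.

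## 4 NEW ALGORITHM AND THEORETICAL ANALYSIS

### 4.1 Our Algorithm Using Retrieval Weights

Round $t$ of the algorithm produces two functions $g_t^+,g_t^-$ on pairs, with values in $[0,1]$. They determine the weights of captions in later rounds.

**Definition 4.1** (Weighted pair). *To weight a pair $(x,y)$ in round $t$, draw fresh images $x'_1,\dots,x'_{t-1}\sim\mu$. Start from $u^+=u^-=1$, and for $s=1,\dots,t-1$ update*

$$u^\pm\leftarrow\big(1-g_s^\pm(x'_s,y)\big)\,u^\pm+g_s^\pm(x,y).$$

*This is the **robust mode**. The **clean mode**, used only when $\rho=1$, sets $u^-=0$ instead. In both modes $0\le u^\pm\le t$.*

**Definition 4.2** (Algorithm). *Given $T$, set $B=T^2$ and $W_1=0$. In round $t=1,\dots,T$, write $f_t=f_{W_t}$ and do the following.*

1. ***Select negatives.*** *Draw and store $B$ fresh weighted pairs. For any image $x$, define*
$$h_t(x,y)=\mathbb 1\big(f_t(x,y)>\theta_t(x)\big)+\xi_t(x)\,\mathbb 1\big(f_t(x,y)=\theta_t(x)\big),$$
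*where $\theta_t(x)\in[-2,2]$ and $\xi_t(x)\in[0,1]$ are chosen so that*
$$\widehat m_t(x):=\frac1B\sum_{i=1}^B\Big[h_t(x,y_i)u_i^++\big(1-h_t(x,y_i)\big)u_i^-\Big]=1.$$
*If this average is below $1$ for every choice, take $\theta_t(x)=-2$. If it is above $1$ for every choice, take $\theta_t(x)=2$.*

2. ***Update the score.*** *Draw $B$ new weighted pairs and $B$ independent images $\tilde x_i$. Let*
$$v_i=h_t(\tilde x_i,y_i)u_i^++\big(1-h_t(\tilde x_i,y_i)\big)u_i^-,\qquad G_t=\frac1B\sum_{i=1}^B\big[\phi(x_i,y_i)-v_i\,\phi(\tilde x_i,y_i)\big].$$
*Let $W_{t+1}$ be the projection of $W_t+\eta G_t$ onto the unit ball, with $\eta=1/(3K\sqrt T)$.*

3. ***Update the weights.*** *Set $g_t^+=(f_t-\theta_t)_+/3$ and $g_t^-=(\theta_t-f_t)_+/3$.*

*Finally, pick $t\in\{1,\dots,T\}$ uniformly. In clean mode, output $\widehat f=f_t$. In robust mode, draw $B$ fresh images $x_i$ and output*

$$\widehat f(x,y)=\Big|h_t(x,y)-\frac1B\sum_{i=1}^Bh_t(x_i,y)\Big|.$$

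To carry out step 1, sort the stored captions by score. Lower $\theta$ from $2$ to $-2$, raising $\xi$ from $0$ to $1$ at each score, and stop at the first solution. The average changes continuously along this path, so the three cases are exhaustive. In each case,

$$\big(\theta_t(x)-b\big)\big(1-\widehat m_t(x)\big)\le0\qquad\text{for all }b\in[-2,2]. \tag{2}$$

The algorithm draws $O(T^4)$ pairs and computes $O(T^4)$ thresholds. Each threshold takes $T^2$ score evaluations and a sort. Any upper bound on $K$ may replace $K$, both in the algorithm and in the guarantees.

### 4.2 Theoretical Analysis about Correctness

Call $w(x,y)\ge0$ a *retrieval kernel* if $\int w(x,y)\,\mu(dx)=1$ for every $y$. It describes a randomized rule that retrieves an image for each caption. Define a measure on captions, and its total mass, by

$$\Sigma_w(A)=\mathbb E_{\mathcal D}\big[w(x,y)\mathbb 1(y\in A)\big],\qquad m(w)=\mathcal D(w).$$

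The first part of the next lemma says that no kernel can give a class more than its balanced weight. The second says how to gain mass.

**Lemma 4.3.** *Let $w$ be a retrieval kernel.*

*(a) The functions $c_k(y)=\mathbb E_{(x,z)}[I_k\,w(x,y)]$ take values in $[0,1]$, and*

$$\Sigma_w=\rho\sum_k\lambda_kc_k\nu_k+(1-\rho)\nu_0.$$

*In particular, $0\le m(w)\le K$.*

*(b) Let $g(x,y)\in[0,1]$ and $\bar g(y)=\int g(x,y)\,\mu(dx)$. Then $w'=(1-\bar g)w+g$ is a retrieval kernel, and*

$$m(w')-m(w)=\mathcal D(g)-(\mu\otimes\Sigma_w)(g).$$

*Proof.* For (a), we have $0\le c_k(y)\le\int w(x,y)\,\mu(dx)=1$. Multiply (1) by $w(x,y)$ and average over $(x,z)$. The coefficient of $\nu_0$ is unchanged because $w$ is normalized. The total mass is at most $\rho K+1-\rho\le K$.

For (b), $w'$ is nonnegative and integrates to $1-\bar g+\bar g=1$. Moreover, $m(w')-m(w)=\mathcal D(g)-\mathcal D(\bar gw)$, and $\mathcal D(\bar gw)=\Sigma_w(\bar g)=(\mu\otimes\Sigma_w)(g)$. ∎

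Condition on the rounds before $t$, and let $w_t^\pm(x,y)$ be the expected weights of the pair $(x,y)$ in round $t$. The auxiliary images in Definition 4.1 are independent, so

$$w_1^\pm=1,\qquad w_{t+1}^\pm=(1-\bar g_t^\pm)w_t^\pm+g_t^\pm.$$

These are retrieval kernels. Let $\Sigma_t^\pm$ and $c_{t,k}^\pm$ be the associated objects from Lemma 4.3. In clean mode, set $w_t^-$, $\Sigma_t^-$ and $c_{t,k}^-$ to zero instead. The formula in Lemma 4.3(a) still holds there, since $\rho=1$.

The negatives for an image $x$ follow the measure

$$\pi_{t,x}=h_t(x,\cdot)\,\Sigma_t^++\big(1-h_t(x,\cdot)\big)\Sigma_t^-.$$

Put $a_{t,k}=h_tc_{t,k}^++(1-h_t)c_{t,k}^-\in[0,1]$. By Lemma 4.3(a), $\pi_{t,x}$ has mass at most $K$, and

$$\mathcal D_z-\pi_{t,x}=\rho\sum_k\lambda_k\big(I_k-a_{t,k}(x,\cdot)\big)\nu_k. \tag{3}$$

The noise $\nu_0$ has cancelled. The remaining coefficients are nonnegative on true classes and nonpositive on false classes, as they would be with labels.

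**Lemma 4.4.** *Fix $f^*=f_{W^*}$ with $\|W^*\|\le1$, and a measurable $b(x,z)\in[-2,2]$. Then*

$$\mathbb E\sum_k\lambda_k\int(I_k-a_{t,k})(f^*-b)\,d\nu_k\le\frac{38K}{\rho\sqrt T}.$$

*The expectation is over the run, the uniform index $t$ and a fresh $(x,z)$.*

*Proof.* Define the linear functional $\Gamma_t(F)=\mathbb E_{(x,z)}\int F\,d(\mathcal D_z-\pi_{t,x})$. By (3), it suffices to show that $\sum_t\mathbb E\,\Gamma_t(f^*-b)\le38K\sqrt T$. Split

$$f^*-b=(f^*-f_t)+(f_t-\theta_t)+(\theta_t-b).$$

*First term.* Condition on everything before step 2 of round $t$. Then $G_t$ has mean $\Gamma_t(\phi)$, whose norm is at most $1+K\le2K$. Since $0\le v_i\le T$ and $\mathbb Ev_i\le K$, each summand of $G_t$ has second moment at most $2+2KT\le4KT$. Hence $\mathbb E\|G_t\|^2\le4K^2+4KT/B\le8K^2$.

Projection gives

$$\|W_{t+1}-W^*\|^2\le\|W_t-W^*\|^2-2\eta\langle W^*-W_t,G_t\rangle+\eta^2\|G_t\|^2.$$

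Summing over $t$ and taking expectations,

$$\sum_t\mathbb E\,\Gamma_t(f^*-f_t)\le\frac1{2\eta}+4\eta K^2T\le3K\sqrt T.$$

*Second term.* By construction, $h_t(f_t-\theta_t)=3g_t^+$ and $(1-h_t)(f_t-\theta_t)=-3g_t^-$. Therefore

$$\Gamma_t(f_t-\theta_t)=3\big[\mathcal D(g_t^+)-(\mu\otimes\Sigma_t^+)(g_t^+)\big]-3\big[\mathcal D(g_t^-)-(\mu\otimes\Sigma_t^-)(g_t^-)\big].$$

In robust mode, Lemma 4.3(b) makes both brackets telescope:

$$\sum_t\Gamma_t(f_t-\theta_t)=3\big[m(w_{T+1}^+)-m(w_{T+1}^-)\big]\le3K.$$

In clean mode, the first bracket telescopes and the second is nonnegative. The same upper bound follows.

*Third term.* By (2) and $|\theta_t-b|\le4$,

$$\Gamma_t(\theta_t-b)=\mathbb E_{(x,z)}\big[(\theta_t-b)(1-\pi_{t,x}(1))\big]\le4\,\mathbb E_x\big|\widehat m_t(x)-\pi_{t,x}(1)\big|.$$

Fix $x$ and the earlier rounds. We bound the deviation of $\frac1B\sum_ih(x,y_i)u_i^+$ from its mean, uniformly over the parameters $(\theta,\xi)$ of $h$. By convexity, it suffices to take $\xi\in\{0,1\}$. Then $h$ selects an initial segment of the sorted sample. Symmetrization with random signs $\varepsilon_i$, followed by Doob's $L^2$ inequality, bounds the expected supremum by

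$$\frac2B\,\mathbb E\max_{n\le B}\Big|\sum_{i\le n}\varepsilon_iu_{(i)}^+\Big|\le4\sqrt{\frac{\mathbb E(u^+)^2}{B}}\le4\sqrt{\frac{KT}{B}}.$$

The same bound holds for the average of $(1-h)u^-$. Thus $\mathbb E\,\Gamma_t(\theta_t-b)\le32\sqrt{K/T}$.

The three terms total at most $3K\sqrt T+3K+32\sqrt{KT}\le38K\sqrt T$. ∎

We can now prove the main result.

**Theorem 4.5.** *Suppose Assumption 3.1 holds. Let $\gamma\in(0,1]$ and $H=\inf_{\|W\|\le1}H_\gamma(f_W)$.*

*(a) If $\rho=1$, the clean mode outputs a linear score with*

$$\mathbb E\operatorname{Err}(\widehat f)\le\frac1{\gamma p}\Big(4H+\frac{160K}{\sqrt T}\Big).$$

*(b) If every attribute has at least three values, then for every $\rho>0$ and every $\nu_0$, the robust mode satisfies*

$$\mathbb E\operatorname{Err}(\widehat f)\le\frac1{\gamma p\sigma}\Big(4H+\frac{160K}{\rho\sqrt T}\Big).$$

*Proof.* We drop the index $t$ and define

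$$\delta_k(y)=\mathbb E_{(x,z)}|I_k-a_k(x,y)|,\qquad \Delta=\sum_k\lambda_k\int\delta_k\,d\nu_k.$$

Since $I_k-a_k=(2I_k-1)|I_k-a_k|$ and $|I_k-a_k|\le1$,

$$(I_k-a_k)(f^*-b)\ge\frac\gamma2|I_k-a_k|-\Big(\frac\gamma2-(2I_k-1)(f^*-b)\Big)_+.$$

Apply Lemma 4.4 and take the infimum over $W^*$ and $b$. This gives

$$\mathbb E\Delta\le\frac2\gamma\Big(H+\frac{38K}{\rho\sqrt T}\Big). \tag{4}$$

It remains to pass from the unobservable $a_k$ to the output. Fix $k$ and $y$, and put $\kappa=|c_k^+(y)-c_k^-(y)|\le1$. As $x$ varies, $a_k(x,y)$ stays in an interval of length $\kappa$. Both $p_k$ and $1-p_k$ are at least $p$, so

$$\kappa\ge\mathbb E[a_k\mid I_k=1]-\mathbb E[a_k\mid I_k=0]\ge1-\delta_k/p. \tag{5}$$

*(a)* Here $a_k=\kappa h$. By (5),

$$\mathbb E_{(x,z)}|h-I_k|\le1-\kappa+\delta_k\le2\delta_k/p.$$

For each image, $h$ is a nondecreasing function of the score. So on an error, some false prompt has an $h$-value at least that of the true prompt. This forces $\sum_{k\in\mathcal V_j}|h(x,y_k)-I_k|\ge1$. Averaging gives $\operatorname{Err}(\widehat f)\le2\Delta/p$, and (4) proves (a).

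*(b)* Let bars denote averages over $x\sim\mu$, and set $s=|h-\bar h|$. Then $|a_k-\bar a_k|=\kappa s$ and $|\bar a_k-p_k|\le\delta_k$. Using (5), $s\le1$ and $p\le1/2$,

$$\mathbb E_{(x,z)}\big|s-|I_k-p_k|\big|\le(1-\kappa)+2\delta_k\le2\delta_k/p.$$

The output $\widehat f$ replaces $\bar h$ by an empirical mean. This changes $s$ by at most $1/(2\sqrt B)=1/(2T)$ in expectation.

The target $|I_k-p_k|$ equals $1-p_{z_j}$ at the true prompt and $p_k$ at a false prompt. The former exceeds the latter by at least $\sigma$. An error therefore forces $\sum_{k\in\mathcal V_j}\big|\widehat f(x,y_k)-|I_k-p_k|\big|\ge\sigma$. Hence

$$\mathbb E\operatorname{Err}(\widehat f)\le\frac1\sigma\Big(\frac{2\,\mathbb E\Delta}{p}+\frac K{2T}\Big),$$

and (4) proves (b). ∎

When $H=0$, both modes reach expected error $\epsilon$ in time $\operatorname{poly}(d,1/\gamma,1/p,1/\rho,1/\epsilon)$. The sample size does not depend on $d$. Nor does it depend on the number of possible vectors $z$, which can be exponential in $J$. Combining the theorem with Lemma 3.3 gives the following.

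**Corollary 4.6.** *Let $J=1$, and suppose some $f_W$ with $\|W\|\le1$ is $(\alpha,\gamma)$-complete. If $\rho=1$, the clean mode with $T\ge(160K/(\gamma p\epsilon))^2$ has expected top-1 error at most*

$$\frac{20\sqrt{K\alpha}}{\gamma p}+\epsilon.$$

*If $K\ge3$ and $\rho>0$, the robust mode with $T\ge(160K/(\rho\gamma p\sigma\epsilon))^2$ has expected top-1 error at most $20\sqrt{K\alpha}/(\gamma p\sigma)+\epsilon$.*

**Remark 4.7** (Other score classes). Linearity was used only for the first term in Lemma 4.4. Take any class of scores bounded by one. Suppose it has an online learner with expected regret $R_T$ for the rewards $f\mapsto\frac1B\sum_i[f(x_i,y_i)-v_if(\tilde x_i,y_i)]$. The same proof then applies, with $R_T$ in place of $3K\sqrt T$.

### 4.3 Removing the Margin

So far, each image has had its own threshold between true and false captions. Sigmoid-loss models (Zhai et al., 2023) use a common threshold. In that case, clean data can be learned with no quantitative margin. A constant feature lets us take the threshold to be zero.

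**Theorem 4.8.** *Let $J=1$ and $\rho=1$. Let $\phi(x,y)\in\mathbb Z^d$ have entries of at most $L$ bits, with no norm constraint. Suppose there is a $W^*$ such that, for an image of class $k$ and an independent caption of class $l$, almost surely*

$$\langle W^*,\phi(x,y)\rangle>0\ \text{ if }k=l,\qquad\langle W^*,\phi(x,y)\rangle<0\ \text{ if }k\ne l.$$

*Given $\epsilon\in(0,1)$ and a lower bound $p$ on the priors, an algorithm using only unlabeled pairs runs in time $\operatorname{poly}(d,L,1/p,1/\epsilon)$. With probability at least $1-\epsilon$, it outputs an efficiently computable score with $\operatorname{Err}\le\epsilon$.*

The proof is in Appendix A.2. A Forster transform gives a large margin to a noticeable fraction of the positive pairs. On their captions, Lemma 4.4 forces the retrieval kernel to be almost perfect. One such caption yields an almost pure sampler for its class, which can then be learned and split off.

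## 5 CASE STUDY

### 5.1 Effect of Removing Supervision

Example 2 of ICTO has images $x=\pm1$ and a parameter $0<\theta_0<\pi/10$. Captions of class $+1$ lie in $\{-5\theta_0,-\theta_0,\theta_0\}$, and the only caption of class $-1$ is $3\theta_0$. The scores are $x\cos(y+\theta)$. ICTO shows that, for batch size two and a sufficiently rare class $-1$, near-minimizers of the CLIP loss have error at least the prior of that class. Its supervised loss avoids this failure.

These scores are linear in $\phi=x(\cos y,\sin y)$. The score $x\sin(5\theta_0/2-y)$ is at least $\sin(\theta_0/2)$ on true pairs and at most $-\sin(\theta_0/2)$ on false pairs. So $H=0$ for $\gamma=2\sin(\theta_0/2)$. By Theorem 4.5(a), the error tends to zero without labels. Rescaling a nonzero output to unit norm places it in the original family and does not change its error.

### 5.2 The Role of a Third Class

The robust mode cannot distinguish $h(\cdot,y)$ from $1-h(\cdot,y)$, because the two kernels can trade places at the caption $y$. With three classes, a class can be told apart from its complement. With two classes, the ambiguity contains a well-known problem.

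**Proposition 5.1.** *Suppose an algorithm achieves zero-shot error $\epsilon$ in time $\operatorname{poly}(d,1/\gamma,1/\epsilon)$ whenever $J=1$, there are two equally likely classes, $\rho\ge1/3$ and $H=0$. Then $\gamma$-margin halfspaces can be learned to error $\mathrm{OPT}+\epsilon$ in polynomial time under Massart noise of rate at most $1/3$.*

*Proof.* Let $(v,\ell)$ be an example with $\|v\|\le1$ and $|\langle W^*,v\rangle|\ge\gamma$ for a unit vector $W^*$. Its label $\ell$ is flipped with probability $e(v)\le1/3$. Multiply both $v$ and $\ell$ by a random sign. This preserves the noise bound and makes the distribution symmetric. The original marginal of $v$ is at most twice the new one.

Set $x=\ell$, $y=v$ and $\phi=xy$. Given $v$, the label is the true one with probability $1-2e(v)$ and is uniform otherwise. So Assumption 3.1 holds with $\rho=\mathbb E[1-2e(v)]\ge1/3$ and $H=0$. Here $\nu_\pm$ are the two sides of the halfspace, reweighted by $1-2e$.

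Suppose $\operatorname{Err}(\widehat f)\le\epsilon$, and let $F=\widehat f(1,\cdot)$. Then $\Pr[F(y_-)\ge F(y_+)]\le2\epsilon$. A $\sqrt\epsilon$-quantile $b$ of $F(y_+)$ therefore satisfies $\nu_+(F<b)\le\sqrt\epsilon$ and $\nu_-(F\ge b)\le2\sqrt\epsilon$.

Since $1-2e\ge1/3$, thresholding $F$ at $b$ disagrees with the target with probability $O(\sqrt\epsilon)$. For the same reason, excess error and disagreement are within a factor of three of each other. Choosing the threshold by empirical risk minimization on fresh examples thus gives excess error $O(\sqrt\epsilon)$. ∎

We know of no polynomial-time algorithm for this problem. Chen et al. (2020) prove a superpolynomial statistical query lower bound for learning Massart halfspaces to optimal error.

## 6 CONCLUSION

A margin suffices for efficient zero-shot learning from unlabeled pairs. The correction for false negatives can be learned together with the score, at an additive cost of $O(K)$ in the regret. Maintaining a second retrieval kernel also removes mismatched captions.

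**Limitations and future work** The results are theoretical, and the polynomials are large. The dependence on the pairwise failure rate is $\sqrt\alpha$, whereas the supervised bound of ICTO is linear in $\alpha$. The outputs in Theorems 4.5(b) and 4.8 are not linear scores. Finally, the clean fraction $\rho$ and the choice of attribute must not depend on the image. It is open how far this last condition can be relaxed.

## A MISSING PROOFS

### A.1 Proof of Results in Section 3

*Proof of Lemma 3.3.* Fix $s\in(0,1)$ and condition on $(x,z)$. With independent $y_k\sim\nu_k$, let $U=f(x,y_z)-\gamma/2$, and let $V_k=f(x,y_k)+\gamma/2$ for $k\ne z$. Let $b$ be the lower $s$-quantile of $U$, so that $\Pr[U<b]\le s\le\Pr[U\le b]$. By independence, $s\Pr[V_k>b]\le\Pr[U<V_k]$.

The hinge terms are $(b-U)_+\le2\cdot\mathbb 1(U<b)$ and $(V_k-b)_+\le3\cdot\mathbb 1(V_k>b)$. Averaging over $(x,z)$ gives $H_\gamma(f)\le2s+3K\alpha/s$. Take $s=\sqrt{K\alpha}$, or let $s\to0$ if $\alpha=0$. ∎

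### A.2 Proof of Results in Section 4

We use two published results.

**(F1)** Given $n$ nonzero points in $\mathbb R^d$, a polynomial-time algorithm finds, with high probability, a subspace $V$ of dimension $r\ge1$ and an invertible linear map $M:V\to\mathbb R^r$ with two properties. First, $V$ contains at least $rn/d$ of the points. Second, over the points $v$ in $V$, the vectors $Mv/\|Mv\|$ have second moment matrix at least $I/(2r)$. This is Theorem 1.5 of Diakonikolas et al. (2023), applied recursively whenever it returns a subspace. Repeated points may first be rescaled to be distinct.

**(F2)** Under any distribution on $L$-bit points in $\mathbb Z^d$, with labels flipped independently at a fixed rate of at most $1/3$, a halfspace can be learned to disagreement $\epsilon$ with probability $9/10$ in time $\operatorname{poly}(d,L,1/\epsilon)$ (Blum et al., 1998; Diakonikolas et al., 2023, Theorem 1.8).

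**Lemma A.1** (Isolating a class). *Consider a separable instance as in Theorem 4.8, with between $2$ and $N$ classes and arbitrary priors $q_k$. Let $S$ be an unknown set of classes of total prior at least $1-1/(32d)$, and let $\zeta\in(0,1)$. There is a procedure running in time $\operatorname{poly}(d,L,N,1/\zeta)$ that outputs a set $X$ of images and a set $Y$ of captions. With inverse polynomial probability, some $k\in S$ satisfies*

$$\Pr[\mathbb 1_X(x)\ne I_k]+\Pr[\mathbb 1_Y(y)\ne I_k]\le\zeta.$$

*Proof.* Let $n_2$ be the sample size of (F2) for accuracy $\zeta/2$, and put $\zeta'=\min\{\zeta/2,1/(10n_2)\}$. Let $n_1$ be the sample size for accuracy $\zeta'/2$, and put $\delta=1/(30n_1)$.

*Step 1: create a margin on some positive pairs.* Apply (F1) to the feature vectors of $n$ observed pairs. Define $\psi=M\phi/\|M\phi\|$ when $\phi\in V\setminus\{0\}$, and $\psi=0$ otherwise. Choose a unit vector $U$ such that the functional $v\mapsto\langle U,Mv\rangle$ is a positive multiple of $v\mapsto\langle W^*,v\rangle$ on $V$. Then $f^*=\langle U,\psi\rangle$ is nonnegative on same-class pairs and nonpositive on different-class pairs.

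On the sample, $f^*\in[0,1]$ and the mean of $(f^*)^2$ is at least $1/(2d)$. Hence $f^*\ge1/(4d)$ on at least a $1/(4d)$ fraction of the sample.

As $V$, $M$ and $U$ vary, the event $f^*\ge1/(4d)$ is a fixed Boolean combination of a constant number of inequalities of degree at most two in $\phi$. This family has VC dimension $O(d^2)$. For a suitable $n=\operatorname{poly}(d)$, with probability at least $1/2$ we therefore have

$$\Pr_{\mathcal D}\big[f^*\ge1/(4d)\big]\ge1/(8d). \tag{6}$$

Condition on this event.

*Step 2: obtain a pure sampler.* Run the clean mode with features $\psi$ and with $N$ in place of $K$. Let $w=w_t^+$ and $c_k=c_{t,k}^+$ at the random index $t$. Apply Lemma 4.4 with $b=0$. Every integrand is nonnegative and $a_{t,k}\le c_k$. So a fresh pair $(x_0,y_0)$, with class $k$, satisfies

$$\mathbb E\big[(1-c_k(y_0))\,f^*(x_0,y_0)\big]\le38N/\sqrt T.$$

By Markov's inequality, the probability that both $f^*(x_0,y_0)\ge1/(4d)$ and $c_k(y_0)<1-\delta$ is at most $152Nd/(\delta\sqrt T)$. Choose a polynomial $T$ that makes this at most $1/(32d)$. By (6), with probability at least $1/(16d)$ we have $k\in S$ and $c_k(y_0)\ge1-\delta$. Condition on this as well.

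Now draw a pair $(x,y)$ and compute the round-$t$ weight $u^+$ of $(x,y_0)$. Accept $y$ with probability $u^+/T$. The acceptance probability is $\int w(x,y_0)\,\mu(dx)/T=1/T$. An accepted pair has class $k$ with probability $c_k(y_0)$. Acceptance does not look at $y$, so conditional independence shows that an accepted caption is within total variation distance $\delta$ of $\nu_k$. A polynomial cutoff on the number of attempts fails with exponentially small probability.

*Step 3: learn the class.* For almost every $x_0$, membership of a caption $y$ in class $k$ is a halfspace in $\phi(x_0,y)$. Generate labeled examples as follows, using a parameter $\kappa$.

- With probability $1/2$, take a caption from the sampler and label it positive.
- Otherwise, take a caption from $\mathcal D$. Label it positive with probability $\kappa$ and negative otherwise.

With an exact sampler, labels outside class $k$ are wrong with probability $\kappa$. Inside class $k$, they are wrong with probability $(1-\kappa)q_k/(1+q_k)$. These rates differ by at most $2|\kappa-\kappa^*|$, where $\kappa^*=q_k/(1+2q_k)\le1/3$.

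Choose $\kappa$ uniformly from $[0,1/3]$. With probability at least $\delta$, it is within $\delta$ of $\kappa^*$. Then $n_1$ examples are within total variation distance $3\delta n_1=1/10$ of a sample with constant noise rate $\kappa$. The marginal of that sample is at least half the caption marginal of $\mathcal D$. With probability at least $4/5$, (F2) therefore returns a set $Y$ with $\Pr[\mathbb 1_Y(y)\ne I_k]\le\zeta'$.

Finally, draw $n_2$ pairs $(x,y)$ and label $\phi(x,y_0)$ by $\mathbb 1_Y(y)$. This is within total variation distance $1/10$ of a noiseless halfspace sample for the images of class $k$. With probability at least $4/5$, (F2) returns a set $X$ with error at most $\zeta/2$. ∎

*Proof of Theorem 4.8.* Set $\epsilon_0=p\epsilon/(256d)$ and $\zeta=p\epsilon_0/12$. We maintain a partition $X_1,\dots,X_r$ of the images and a partition $Y_1,\dots,Y_r$ of the captions, starting with $r=1$. Call $R_i=X_i\times Y_i$ a *cell*. Conditioning $\mathcal D$ on a cell preserves conditional independence and separability.

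*The procedure.* On each cell, run Lemma A.1 polynomially many times with $N=\lceil1/p\rceil$, using rejection sampling. A candidate $(X,Y)$ proposes to replace $R_i$ by

$$(X_i\cap X)\times(Y_i\cap Y)\quad\text{and}\quad(X_i\setminus X)\times(Y_i\setminus Y).$$

Using fresh pairs, estimate to accuracy $\zeta$ the $\mathcal D$-masses of the two new cells and of the discarded part of $R_i$. Accept if the first two estimates are at least $p/2$ and the third is at most $2\zeta$. After an acceptance, repeat with the new cells. Stop when no candidate is accepted.

*Invariants.* Assume that all estimates are accurate. Every cell then has mass at least $p/4$, so there are at most $4/p$ cells. Each split discards mass at most $3\zeta$. The total discarded mass is at most $12\zeta/p=\epsilon_0$.

Let $\mu_k$ be the image distribution of class $k$, and let $\zeta_k=1-\sum_i\mu_k(X_i)\nu_k(Y_i)$. Then $\sum_kp_k\zeta_k\le\epsilon_0$. By Cauchy–Schwarz, $\sum_i\sqrt{\mu_k(X_i)\nu_k(Y_i)}\le1$. It follows that

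$$\max_i\mu_k(X_i)\nu_k(Y_i)\ge(1-\zeta_k)^2\ge1-2\zeta_k.$$

Call a maximizing cell the *home* of class $k$. A random pair lies outside the home of its class with probability at most $2\epsilon_0$.

*Progress.* Suppose a cell is home to at least two classes, and let $S$ be the set of those classes. Conditioned on the cell, $S$ has prior at least $1-8\epsilon_0/p\ge1-1/(32d)$, so Lemma A.1 applies. A successful candidate discards mass at most $\zeta$. Each of its two new cells has mass at least $p-2\epsilon_0-\zeta\ge p/2+\zeta$. Such a candidate is accepted.

There are at most $4/p$ stages. So polynomially many repetitions and validation samples ensure, with probability at least $1-\epsilon$, that all estimates are accurate and that distinct classes end with distinct homes.

*Output.* Let $\widehat f(x,y)=\sum_i\mathbb 1((x,y)\in R_i)$. An error requires that the test image, or one of the prompts, lie outside the corresponding side of its class's home. Therefore

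$$\operatorname{Err}(\widehat f)\le2\epsilon_0+\sum_k2\zeta_k\le4\epsilon_0/p\le\epsilon.\qquad∎$$
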